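# The Price of Junction Tree Decomposition in Undirected Graphical Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The junction tree framework of Vats and Nowak estimates a graph from a known supergraph $H$ by solving subproblems on small sets of variables. We bound how expensive one subproblem can be, whatever algorithm solves it. Let $H$ be the band graph with $p$ vertices and bandwidth $k\le p/3$, decomposed by its optimal junction tree. We consider models with bounded degree and edge strengths of constant order, which can be learned from $O(\log p)$ full observations. First, for Ising models at a sufficiently low constant temperature, a subproblem can require $\min\{2^{\Omega(k)},\Omega(p/\log p)\}$ observations, while $O(\min\{2^{k/2},p\log p\})$ suffice for it. Clusters of size $O(\log p)$ can therefore raise the sample complexity from logarithmic to nearly linear. Second, if one-way functions secure against polynomial-size circuits exist, then for $k=p^{\Omega(1)}$ the subproblem has no efficient solution. Third, for Gaussian models with no condition number bound, the subproblem needs $k+O(1)$ observations, and a polynomial lower bound holds under bounded variance inflation. Finally, with logarithmic degrees and inverse logarithmic couplings, an exponential loss occurs for every deterministic way of choosing and updating junction trees that keeps the subproblems of logarithmic size.

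## 1. Introduction

Let $X=(X_1,\dots,X_p)$ be Markov on an undirected graph $G^*$. Undirected graphical model selection (UGMS) asks for $G^*$ given $n$ independent observations of $X$. Vats and Nowak (2014) assume that a supergraph $H$ of $G^*$ is known, and use a junction tree of $H$ to split the problem. Each edge of $H$ is assigned a set of vertices and is decided from the observations of those vertices alone.

They show that this loses nothing when the distribution is known exactly. For Gaussian models with two clusters and a small separator, they also give a sufficient sample size whose leading terms can depend on the logarithm of a cluster size in place of $\log p$. They propose the framework as a wrapper for arbitrary UGMS algorithms, including those for discrete models, and leave its full analysis open.

> **The question considered here:** *How many observations, and how much computation, can a junction tree subproblem require when the whole graph is easy to learn?*

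### 1.1 Overview of the Constructions

All our examples have the same shape. A cluster contains two vertices $u,v$ and a block of variables $Z$. Two sparse networks outside the cluster compute the same function of $Z$. One passes the result to $u$ and the other to $v$. The function is determined by the parameters of the networks, and their graph is fixed.

With full observations, conditioning on the few neighbors of $u$ removes this common influence. Inside the cluster it looks like an edge between $u$ and $v$ until something has been learned about the function. The main difficulty is to compute a rich function with bounded degree and bounded couplings. Every spin is then noisy, yet the imitation of an edge must be accurate enough to survive nearly $p$ observations.

### 1.2 Costs of Using Junction Trees

**Sample Complexity.** The table concerns one edge of the band graph of bandwidth $k\le p/3$. Degrees and edge strengths are controlled by suitable absolute constants.

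| Model | Whole graph from all variables | One edge from its cluster: necessary | Sufficient |
|---|---|---|---|
| Ising | $O(\log p)$ | $\min\{2^{\Omega(k)},\Omega(p/\log p)\}$ | $O(\min\{2^{k/2},p\log p\})$ |
| Gaussian | $O(\log p)$ | $k-1$ | $k+O(1)$ |
| Gaussian, bounded variance inflation | $O(\log p)$ | $\Omega(\min\{k,p/\log p\}^{1/2})$ | $k+O(1)$ |

A guarantee that is logarithmic in the cluster size therefore cannot hold for general junction trees over these classes.

**Computational Complexity.** Under a standard cryptographic assumption, an Ising subproblem can be intractable although the full problem is solved by logistic regression.

**Choice of Junction Tree.** For Ising models with two hubs of degree about $\Delta$ and couplings of order at least $1/\Delta$, the loss can affect every subproblem with at most $\Delta/2$ vertices. Recomputing the junction tree from earlier decisions does not remove it.

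### 1.3 Related Work

Fully observed sparse Ising models can be learned from $O(\log p)$ observations at any fixed temperature (Bresler, 2015; Klivans and Meka, 2017; Wu et al., 2019). Misra et al. (2020) prove the Gaussian analogue without a condition number bound. Three lines of work are closest to our lower bounds.

(i) Bento and Montanari (2011) compare a single edge with two hubs joined by $p-2$ paths, and observe that marginals of bounded dimension can barely tell them apart. Those marginals do not contain a separator of the hubs. Our clusters do contain a separator, so the edge is identifiable with a constant margin, and our main examples have bounded degree.

(ii) Lower bounds for conditional independence testing (Canonne et al., 2018; Shah and Peters, 2020) allow arbitrary dependence on the conditioning variables. We borrow the idea of hiding dependence behind a random function. Here that function must arise as the marginal of a sparse model of nearly the smallest possible size.

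(iii) Bogdanov et al. (2008) embed circuits in Markov random fields with hidden variables, and Bresler et al. (2019) represent higher-order interactions by hidden spins. Both obtain computational hardness, as do Risteski and Vuong (2026) for learning to sample from Ising models. Our main bounds are unconditional and concern one edge between observed vertices.

We are not aware of an earlier result showing that a valid decomposition can increase sample complexity exponentially.

Several of our tools are classical. Computing with redundant registers is due to von Neumann (1956), and restoring them with expanders to Pippenger (1985). The coded memory follows Taylor (1968) and Sipser and Spielman (1996). Lemma 6 is a Peierls argument in the manner of Toom (1980). Hashing along the edges of a random forest appears in Czech et al. (1992). The proof of Theorem 11(b) uses the second moment method familiar from regression (Ingster et al., 2010).

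### 1.4 Paper Organization

- Section 2 defines the models and the subproblems.
- Section 3 shows how to compute reliably inside an Ising model.
- Section 4 states and discusses the results, which are proved in Appendices A–E.
- Section 5 lists open problems.

## 2. Preliminaries

The letters $c$ and $C$ denote positive absolute constants.

### 2.1 Model Classes

An Ising model is a distribution on $\{\pm1\}^p$ proportional to $\exp(\sum_{i<j}J_{ij}x_ix_j+\sum_i\theta_ix_i)$. It belongs to $\mathcal I(\alpha,\lambda)$ if every nonzero $|J_{ij}|$ is at least $\alpha$ and $|\theta_i|+\sum_j|J_{ij}|\le\lambda$ for all $i$. Its degree is then at most $\lambda/\alpha$. The graph can be recovered with probability $2/3$, in polynomial time, from $O(\lambda^2e^{12\lambda}\alpha^{-4}\log p)$ observations (Wu et al., 2019).

A Gaussian model $N(0,\Sigma)$ with $\Theta=\Sigma^{-1}$ belongs to $\mathcal G(d,\kappa)$ if its degree is at most $d$ and every edge has strength $|\Theta_{ij}|/\sqrt{\Theta_{ii}\Theta_{jj}}\ge\kappa$. Its graph can be recovered from $O(d\kappa^{-2}\log p)$ observations (Misra et al., 2020).

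The subclass $\mathcal G(d,\kappa,B)$ also requires $\Sigma_{ii},\Theta_{ii}\le B$, which bounds the variance inflation factors $\Sigma_{ii}\Theta_{ii}$. Every partial correlation then satisfies $1-\rho_{ij|S}^2\ge B^{-2}$, so Assumption (A4) of Vats and Nowak holds.

### 2.2 Junction Tree Subproblems

A junction tree of $H$ is a tree of vertex clusters such that every vertex and edge lies in some cluster, and the clusters containing any given vertex form a subtree. As usual, no cluster is contained in another. The tree is *optimal* if its largest cluster is as small as possible.

We use the following properties of the framework (Vats and Nowak, 2014, Algorithms 2 and 3).

- An edge is decided from the observations of a set $\overline R$, which lies within the union of the clusters containing that edge.
- An edge that lies in only one cluster is decided in the first pass, and $\overline R$ is that cluster.
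- Decisions are final. Between passes, the junction tree is recomputed from the decisions made so far.

**Definition 1.** A set $A\ni u,v$ is *valid* for $(u,v)$ if $A\setminus\{u,v\}$ separates $u$ from $v$ in $H-(u,v)$. For a class $\mathcal P$, let $n^*(\mathcal P,A)$ be the least $n$ for which some test based on $n$ observations of $X_A$ decides whether $(u,v)\in E(G^*)$, with error at most $1/3$ for every member of $\mathcal P$ that is Markov on $H$.

In each of our lower bounds, the hard models agree on all edges other than $(u,v)$. The bounds therefore hold even if the test is told the rest of $G^*$.

### 2.3 Band Graphs

The band graph $B_{p,k}$ joins distinct $i,j\in\{1,\dots,p\}$ when $|i-j|\le k$. For this graph we always take $p\ge3k$ and

$$u=\lfloor (p-k)/2\rfloor+1,\qquad v=u+k,\qquad R=\{u,\dots,v\}.$$

**Lemma 2.** *The set $R$ is valid for $(u,v)$. In any optimal junction tree of $B_{p,k}$, it is the only cluster containing $u$ and $v$.*

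*Proof.* The only edge from $\{1,\dots,u\}$ to $\{v,\dots,p\}$ is $(u,v)$, so $R$ is valid. The intervals of $k+1$ vertices form a junction tree. Any graph with a junction tree whose clusters have at most $k+1$ vertices has at most $kp-\binom{k+1}2$ edges, and $B_{p,k}$ has exactly this many. Completing the clusters of an optimal tree therefore adds no edge, so they are cliques. Every clique lies in a cluster, so the clusters are exactly these intervals. ∎

Thus the framework with an optimal junction tree needs at least $n^*(\mathcal P,R)$ observations. The next lemma places our constructions inside the band.

**Lemma 3.** *Let the vertices of a graph, other than $u$ and $v$, be partitioned into stages of size at most $w$. The stages consist of a root and three chains (left, right, and a possibly empty auxiliary chain), each with at most $\ell$ stages. Suppose that each edge other than $(u,v)$ does one of the following:*

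- *lies within a stage or joins consecutive stages of a chain;*
- *joins the root to the first stage of a chain;*
- *joins $u$ to the last left stage, or $v$ to the last right stage.*

*If $k\ge10w$ and $p\ge\max\{3k,12w\ell\}$, the graph embeds in $B_{p,k}$ so that $R$ contains only $u$, $v$, the root and unused vertices.*

*Proof.* Put the root in the middle of $R$. Moving outward from $R$ on each side, form $\ell$ blocks of $3w$ positions. Fold the left chain in half, so that left block $i$ receives its $i$th stage and its $i$th stage from the end. Put the $i$th auxiliary stage in the same block. Fold the right chain into the right blocks. Every edge other than $(u,v)$ has length at most $\max\{6w,k/2+4w\}\le k$. ∎

Unused vertices always carry independent variables with a fixed law.

### 2.4 Expanders

Random regular graphs have the following properties for all large even $L$. See Sipser and Spielman (1996) for (E1) and Friedman (2008) for (E2).

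**(E1)** There are constants $D_1$ and $\delta\in(0,1)$ and a bipartite graph with $L$ left vertices of degree $D_1$ and $L/2$ right vertices of degree $2D_1$, in which every set $U$ of at most $\delta L$ left vertices has at least $\frac{15}{16}D_1|U|$ neighbors.

**(E2)** For each $\zeta>0$ there are an odd constant $D_2$ and a $D_2$-regular graph on $L$ vertices whose neighbor-averaging operator $\Lambda$ satisfies $\|\Lambda x-\bar x\mathbf 1\|\le\zeta\|x\|$. Here $\bar x$ is the mean of the entries of $x$.

Fix $\eta=\delta/100$ and $\zeta=\delta\sqrt\eta/4$. Applying Markov's inequality to the squared entries in (E2) gives two bounds:

$$\#\{i:|(\Lambda x)_i-\bar x|\ge\delta/2\}\le\eta L/4\qquad\text{for }x\in\{\pm1\}^L,\tag{1}$$

$$\#\{i:(\Lambda\mathbf 1_U)_i>1/2\}\le16\zeta^2|U|\le|U|/2\qquad\text{for }|U|\le2\eta L.\tag{2}$$

## 3. Reliable Computation in Ising Models

### 3.1 Gates

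**Lemma 4.** *Fix $D$ and $\varepsilon>0$. Each $g:\{\pm1\}^D\to\{\pm1\}$ has a gadget that generates $O(1)$ new spins, including an output, from its inputs and private randomness. It has the following properties, with constants depending only on $D$ and $\varepsilon$.*

1. *The logarithm of the conditional probability of the new spins is a quadratic polynomial in the new spins and the inputs. Its coefficients are bounded, its nonzero couplings are bounded away from zero, and it does not couple two inputs.*
2. *The output equals $g$ unless a fault occurs. A fault depends only on the private randomness and has probability at most $\varepsilon$.*
3. *The graph of the gadget does not depend on $g$.*

*If $g$ is odd, there is also a gadget satisfying 1 and 2 whose conditional law is invariant under flipping all inputs and new spins.*

*Proof.* For $\sigma=\pm1$, use noisy constants, noisy signed copies and noisy majorities:

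$$\frac{e^{\beta\sigma y}}{2\cosh\beta},\qquad\frac{e^{\beta\sigma xy}}{2\cosh\beta},\qquad\frac{e^{\beta y(x_1+x_2+x_3)}}{2\cosh\beta(x_1+x_2+x_3)}.$$

Each is the exponential of a quadratic polynomial, because

$$\log\cosh\beta(x_1+x_2+x_3)=\text{const}+\tfrac14\log\tfrac{\cosh3\beta}{\cosh\beta}\,(x_1x_2+x_2x_3+x_3x_1).$$

Write $g$ in disjunctive normal form, with the entries of its truth table as constants. Implement AND and OR as majorities with one constant argument. Give each majority three private argument spins, each a noisy copy or a noisy constant. Then no pair of spins occurs in two factors, so couplings cannot cancel. Only the signs of fields depend on $g$.

Each spin can be generated from its own uniform variable so that it errs only if that variable is below $e^{-2\beta}$. Declare a fault if any of these variables is below $e^{-2\beta}$, and take $\beta$ large.

For odd $g$, replace each constant $\sigma$ by $\sigma$ times the first input. The resulting circuit is odd and agrees with $g$ when that input is $+1$, so it computes $g$. ∎

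### 3.2 Registers

A *register* is a list of $L$ spins. It *holds* a word in $\{\pm1\}^L$ if it differs from that word in at most $\eta L$ places. It holds the bit $b$ if it holds $b\mathbf 1$.

A *row* consists of $L$ gadgets whose outputs form a new register. It is *sound* if at most $\eta L/4$ of them have faults. Choose $\varepsilon$ so that

$$2\varepsilon^{\eta/4}\le\tfrac12,\qquad 2eD_2\varepsilon^{1/4}\le\tfrac18 .$$

A row is then unsound with probability at most $2^L\varepsilon^{\eta L/4}\le2^{-L}$.

Call the right vertices in (E1) *checks*. Let $\mathcal C\subset\{\pm1\}^L$ consist of the words whose product over the neighbors of each check is $+1$. This is a group under coordinatewise multiplication, with at least $2^{L/2}$ elements. By (E1), if $|U|\le\delta L$ then at least $\frac78D_1|U|$ checks have exactly one neighbor in $U$. Hence distinct codewords differ in more than $\delta L$ places.

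**Lemma 5.** *Each of the following operations uses $O(1)$ rows of bounded fan-in and fan-out, and is correct whenever those rows are sound.*

(a) *Produce a register holding any fixed word.*

(b) *From registers holding bits $b,b'$, produce one holding any fixed function of $(b,b')$.*

(c) *For fixed $g\in\mathcal C$, from a register holding $z\in\mathcal C$, produce one holding the bit $+1$ if $z=g$ and $-1$ otherwise.*

(d) *For fixed $g\in\mathcal C$, from registers holding $z\in\mathcal C$ and a bit $b$, produce one holding $z$ if $b=1$ and $zg$ if $b=-1$. A codeword can be copied in the same way.*

*There is also an Ising model on one register, called a source, with bounded degree and constant couplings. Its spins determine an exactly uniform bit, which it holds with probability at least $1-2^{-L}$.*

*Proof.* Part (a) is a row of constants.

For (b), apply the function coordinatewise, which leaves at most $\frac94\eta L$ errors. Then apply the *majority row* $x\mapsto\operatorname{sign}(\Lambda x)$. By (1) and soundness, at most $\eta L/2$ errors remain.

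For (c), let $x$ be the input. The mean of $xg$ is at least $1-2\eta$ if $z=g$, and at most $1-2\delta+2\eta$ otherwise. Let gate $i$ output $+1$ exactly when $(\Lambda(xg))_i>1-\delta$, and apply (1).

For (d), the coordinatewise operation again leaves at most $\frac94\eta L$ errors. A *correction row* flips each spin for which more than half of the checks are violated. Consider its fault-free action on a nonempty error set $E$ with $|E|\le\delta L/2$.

At most $D_1|E|/8$ edges from $E$ reach checks with several neighbors in $E$, so at most $|E|/4$ errors survive. For any set $U$ of at most $|E|$ newly created errors, (E1) gives

$$\tfrac{15}{16}D_1(|E|+|U|)\le D_1|E|+\tfrac12D_1|U|.$$

Hence $|U|\le|E|/7$, and at most $|E|/7$ errors are created. A sound correction row therefore leaves at most $|E|/2+\eta L/4$ errors. Two such rows bring the count below $\eta L$.

For the source, put the coupling $4/\eta$ on every edge of the graph in (E2). Its bit is the majority sign, with ties broken by the first spin, and is uniform by symmetry. By (E2), a configuration with more than $\eta L$ minority spins has at least $\eta L/4$ disagreeing edges. Such configurations have total probability at most $2^Le^{-2L}\le2^{-L}$. ∎

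Now take an acyclic network of independent sources and rows, in which each register feeds $O(1)$ rows. Its law is the product of the source laws and the conditional laws of the gadgets. By Lemma 4, it belongs to $\mathcal I(\alpha_0,\lambda_0)$ for absolute constants $\alpha_0,\lambda_0$.

### 3.3 Reading a Register

The errors in a register carry information about earlier steps of the computation. The next lemma removes that information when a bit is passed to a single spin.

**Lemma 6.** *Apply $2L$ majority rows, built from flip-invariant gadgets, to a register $x$ holding $b$. Let $y$ be the first spin of the last row. For large $L$ there is $\tau\in[\frac12,1]$, independent of $x$ and $b$, such that*
$$|\mathbb E[y\mid x]-\tau b|\le6L2^{-L}.$$

*Proof.* Run a second copy from $b\mathbf 1$ with the same private randomness, and call its output $y^\circ$. By flip invariance, $\mathbb Ey^\circ=\tau b$ for some $\tau$. Except with probability $2L2^{-L}$, all rows are sound. Assume this. By (1), all registers in both copies hold $b$.

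Call a site *bad* if it differs from $b$ in at least one copy. For $0\le t\le2L$, let $W_t$ be the set of sites in register $t$ joined to the output by a directed path consisting entirely of bad sites. Then $|W_t|\le2\eta L$.

For $t\ge1$, a site of $W_t$ without a fault has more than half of its inputs in $W_{t-1}$. By (2), $W_t$ contains at least $|W_t|-|W_{t-1}|/2$ faults. So the set $W=\bigcup_{t\ge1}W_t$ contains at least $(|W|-|W_0|)/2$ faults.

If $y\ne y^\circ$, the disagreement can be traced back to register $0$. Then $|W|\ge2L\ge2|W_0|$, so at least a quarter of the sites of $W$ have faults.

There are at most $(eD_2)^s$ possibilities for $W$ of size $s$, since each is the image of a rooted $s$-vertex subtree of the $D_2$-ary tree. The probability that one of them contains $s/4$ faults is at most $(2eD_2\varepsilon^{1/4})^s\le8^{-s}$. Summing over $s\ge2L$ gives $\mathbb P(y\ne y^\circ)\le(2L+1)2^{-L}$, which proves the inequality.

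Finally, take $x=b\mathbf 1$, so that $W_0=\emptyset$. A wrong output makes $W$ nonempty, with faults in at least half of its sites. Thus $\mathbb P(y^\circ\ne b)\le\frac17+2L2^{-L}\le\frac14$, and $\tau\ge\frac12$. ∎

## 4. Theoretical Results and Analysis

We begin with what can always be achieved.

**Proposition 7.** *For any $H$ and any valid set $A$ of size $s$,*

$$n^*(\mathcal G(d,\kappa),A)\le s+C\kappa^{-2},\qquad n^*(\mathcal I(\alpha,\lambda),A)\le C_{\alpha,\lambda}\min\{2^{s/2},\,p\log p\}.$$

*Proof.* See Appendix A. ∎

There are absolute constants $\alpha,\lambda,k_0$ for which the following theorems hold.

**Theorem 8.** *Let $H=B_{p,k}$ with $k_0\le k\le p/3$. Then*

$$n^*(\mathcal I(\alpha,\lambda),R)\ge c\min\{2^{ck},\,p/\log p\}.$$

*Proof.* See Appendix B. ∎

**Theorem 9.** *Assume that one-way functions secure against polynomial-size circuits exist. Fix $\gamma\in(0,1)$ and let $H=B_{p,\lfloor p^\gamma\rfloor}$. No circuits of size $p^{O(1)}$, given observations of $X_R$, decide the edge $(u,v)$ with error at most $1/3$ for all large $p$ and all models in $\mathcal I(\alpha,\lambda)$ that are Markov on $H$.*

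*Proof.* See Appendix C. ∎

**Theorem 10.** *Let $N$ be a large power of two and let $\Delta\in[2,N]$ be even. There are a graph $H$ on $p=\Theta(\Delta N\log N)$ vertices and an edge $(u,v)$ with the following properties.*

(a) *$H$ has a junction tree in which the clusters containing any given edge cover $O(\log N)$ vertices.*

(b) *$n^*(\mathcal I(\alpha/\Delta,\lambda),A)>N/10$ for every set $A$ with $|A|\le\Delta/2$.*

(c) *Run the framework with any deterministic rule for choosing junction trees from $H$ and the earlier decisions. If all its subproblems have at most $\Delta/2$ vertices and $n\le N/10$, it fails with probability greater than $1/3$ on some model in $\mathcal I(\alpha/\Delta,\lambda)$ with graph $H$ or $H-(u,v)$.*

*Proof.* See Appendix D. ∎

**Theorem 11.** *Let $H=B_{p,k}$ with $k_0\le k\le p/3$.*

(a) *$k-1\le n^*(\mathcal G(4,1/9),R)\le k+C$. With $n\le k-2$, no test has worst-case error below $1/2$.*

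(b) *For some absolute constants $d,\kappa,B$, we have $n^*(\mathcal G(d,\kappa,B),R)\ge c\min\{k,p/\log p\}^{1/2}$.*

*Proof.* See Appendix E. ∎

**Remark 12 (Size of the Loss).** Take $k=\lceil C\log p\rceil$ in Theorem 8. The framework with an optimal junction tree needs $\Omega(p/\log p)$ observations, while logistic regression on all variables needs $O(\log p)$. By Proposition 7, no valid subproblem for any supergraph is harder by more than a factor $O(\log^2p)$. In Theorem 10, take $\Delta$ to be a large multiple of $\log N$. The comparison is then between $\Omega(p/\log^2p)$ and $O(\log^5p)$.

**Remark 13 (Two Clusters and Three).** These bounds do not conflict with the theorem in Section 7 of Vats and Nowak, which assumes two clusters, a small separator and faithfulness. With two clusters, every edge decided in the first pass has an endpoint whose whole neighborhood is in the cluster. Marginalization leaves the sparse conditional law of that endpoint unchanged. Three clusters already suffice for our band examples: merge the clusters to the left of $R$, and merge those to its right.

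**Remark 14 (Scope).** The bounds concern decisions made from $X_{\overline R}$, as in Algorithm 2 of Vats and Nowak. They do not apply to variants that consult other variables, such as a PC call that conditions on all neighbors in $H$, or a final pruning step on the full data. The constant $\lambda$ is large, and we claim nothing at high temperature. The Gaussian examples are not claimed to be faithful.

## 5. Summary and Future Work

A junction tree subproblem preserves the identifiability of an edge, but it can destroy the sparsity that makes the edge easy to learn. For Ising models at low constant temperature, the worst-case cost is exponential in the cluster size until it reaches $p$, up to logarithmic factors. For Gaussian models it equals the cluster size up to an additive constant.

Three questions remain open: the constant in the exponent of Theorem 8, the correct power of $k$ in Theorem 11(b), and the temperature at which the exponential loss begins. The examples also suggest studying decompositions that pass estimated parameters between clusters, in addition to estimated edges.

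## Appendix A. Proof of Proposition 7

Write $S=A\setminus\{u,v\}$.

**Gaussian models.** The precision matrix of $X_A$ is the Schur complement $\Theta'=\Theta_{AA}-\Theta_{AA^c}\Theta_{A^cA^c}^{-1}\Theta_{A^cA}$. By validity, no component of $H[A^c]$ is adjacent to both $u$ and $v$, so $\Theta'_{uv}=\Theta_{uv}$. Also $\Theta'_{ii}\le\Theta_{ii}$. Hence $\rho_{uv|S}$ is zero when the edge is absent and has magnitude at least $\kappa$ when it is present.

The sample partial correlation is distributed as an ordinary sample correlation from $n-|S|$ observations (Fisher, 1924). Thresholding its magnitude at $\kappa/2$ succeeds once $n-|S|\ge C\kappa^{-2}$.

**Ising models.** By validity, the law of $(X_u,X_v)$ given $X_S=z$ is proportional to $e^{J_{uv}x_ux_v}f_z(x_u)g_z(x_v)$. Each of its four probabilities $\pi_{\pm\pm}$ is at least $(1+e^{2\lambda})^{-2}$. Moreover,

$$\operatorname{Cov}(X_u,X_v\mid X_S=z)=4(\pi_{++}\pi_{--}-\pi_{+-}\pi_{-+})=4\pi_{+-}\pi_{-+}(e^{4J_{uv}}-1).$$

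This vanishes if the edge is absent. Otherwise, for every $z$, it has the sign of $J_{uv}$ and magnitude at least some $\mu=\mu(\alpha,\lambda)>0$.

For the first bound, use batches of $C2^{s/2}$ observations. The uniform distribution minimizes the probability of a repeated value, so with probability at least $1/2$ a batch contains two observations with equal $X_S$. Select such a pair using $X_S$ only. The bounded statistic $\frac12(X_u-X_u')(X_v-X_v')$ has the covariance above as its conditional mean. Averaging over $O(\mu^{-2})$ batches decides the edge.

For the second bound, let $\Gamma(P)=\mathbb E_P\operatorname{Cov}_P(X_u,X_v\mid X_S)$. This is a sum over $z$ of terms $4(q_1q_4-q_2q_3)/(q_1+q_2+q_3+q_4)$ in the joint probabilities. Its partial derivatives are at most $5$ in magnitude, so $\Gamma$ is $5$-Lipschitz in $\ell_1$.

Round all parameters to multiples of $\epsilon/p$, for a small $\epsilon=\epsilon(\alpha,\lambda)$. This gives $e^{O(p\log p)}$ distributions that approximate every model in the class, and hence its marginal on $A$, to within $\mu/100$ in $\ell_1$.

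For a finite family $\mathcal F$, the minimum distance estimate has, with probability $2/3$, an $\ell_1$ error at most three times the best in $\mathcal F$ plus $O(\sqrt{\log|\mathcal F|/n})$ (Devroye and Lugosi, 2001, Chapters 6–7). With $n=C_{\alpha,\lambda}\,p\log p$ this error is below $\mu/10$. Thresholding the estimate of $|\Gamma|$ at $\mu/2$ decides the edge. ∎

## Appendix B. Proof of Theorem 8

### B.1 An Ideal Experiment

Fix $\phi>0$ and define $J$ by $\tanh J=\tanh^2\phi$. For $h\in\{0,1\}$ and $F=\pm1$, let

$$q_h(x_u,x_v\mid F)\propto\exp\big(\phi Fx_u+(-1)^h\phi Fx_v+2hJx_ux_v\big).\tag{3}$$

Flipping both spins shows that the normalizing constant does not depend on $F$. Averaging over a uniform $F$ therefore gives a law proportional to

$$\big(1+(-1)^hx_ux_v\tanh^2\phi\big)e^{2hJx_ux_v}\ \propto\ e^{Jx_ux_v},\tag{4}$$

which is the same for both values of $h$.

Let $N=2^m$. A *key* is a pair $K=(K_1,K_2)$ of functions $\{\pm1\}^m\to\{\pm1\}$. For a *message* $M=(M_1,M_2)\in\{\pm1\}^m\times\{\pm1\}^m$, put $F_K(M)=K_1(M_1)K_2(M_2)$.

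**Lemma 15.** *Draw one uniform key. Then draw $n\le N/10$ independent triples $(M,X_u,X_v)$, with $M$ uniform and $(X_u,X_v)\sim q_h(\cdot\mid F_K(M))$. The laws of the sample for $h=0$ and $h=1$ are within $1/99$ in total variation.*

*Proof.* View the $n$ messages as edges of a bipartite multigraph on $N+N$ vertices. The expected number of cycles, counting repeated edges, is at most $\sum_{j\ge1}(n/N)^{2j}\le1/99$.

Suppose the multigraph is a forest. At a leaf, the key entry occurs in exactly one of the values $F_K(M)$. Removing leaves one at a time shows that these $n$ values are independent and uniform. Given the messages, (4) then shows that the two laws coincide. ∎

### B.2 The Network

Set $L=10m$. Choose independent elements $g_1,\dots,g_m$ of the group $\mathcal C$, and encode $a\in\{\pm1\}^m$ by $\mathrm{enc}(a)=\prod_{j:a_j=-1}g_j$. This map is injective.

The *generator* starts with two registers holding $\mathbf 1$. Its $j$th stage contains two sources and applies Lemma 5(d), with $g=g_j$, to each register using its own source. The bits of the $2m$ sources form an exactly uniform message $M$. If all rows are sound and all sources hold their bits, the last stage holds $\mathrm{enc}(M_1)$ and $\mathrm{enc}(M_2)$.

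A *reader* receives these two registers and starts an accumulator holding $+1$. It has one stage for each $a\in\{\pm1\}^m$, which does the following for $i=1,2$:

1. Copy codeword register $i$.
2. Test whether it holds $\mathrm{enc}(a)$.
3. If it does, multiply the accumulator by $K_i(a)$.

These are operations (d), (c) and (b) of Lemma 5. The accumulator ends by holding $F_K(M)$, and Lemma 6 produces the reader's output spin. By Lemma 4, the graph of a reader does not depend on $K$.

Attach two readers with the same key to the generator. Let $y,y'$ be their outputs and let $\nu_K$ be the law of the network. There are $O(N)$ rows and sources, and $2^{-L}=N^{-10}$. Lemmas 5 and 6 give the following approximation.

> $(\ast)$ The joint law of the generator and $(y,y')$ is within $O(N^{-9})$ in total variation of the law in which, given the generator, $y$ and $y'$ are independent with mean $\tau F_K(M)$.

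### B.3 The Two Hypotheses

Define $\phi$ by $\tanh\phi=\tau\tanh1$, and set

$$P_{h,K}\ \propto\ \nu_K\cdot\exp\big(x_uy+(-1)^hx_vy'+2hJx_ux_v\big).$$

Since $\tau\in[\frac12,1]$, the coupling $J$ lies between two positive absolute constants. Hence $P_{h,K}\in\mathcal I(\alpha,\lambda)$ for absolute $\alpha,\lambda$. The edge $(u,v)$ is present exactly when $h=1$, and the other edges do not depend on $(h,K)$.

The exponential factor is bounded above and below, so reweighting by it increases the error in $(\ast)$ by at most a constant factor. A spin $y$ with mean $\tau F$ satisfies

$$\mathbb Ee^{xy}=\cosh(1)\,(1+\tau Fx\tanh1)\propto e^{\phi Fx}.$$

Summing out $y,y'$ thus gives the weight in (3). Its total mass does not depend on $F$, so the law of the generator is unchanged. Up to $O(N^{-9})$, the generator has its original law and $(X_u,X_v)$ has conditional law $q_h(\cdot\mid F_K(M))$.

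The law of the generator given $M$ does not involve $h$ or $K$. So for a uniform key and $n\le N/10$, Lemma 15 shows that the two sample laws of the generator together with $(X_u,X_v)$ are within $1/99+O(N^{-8})$. For large $N$, every test based on these variables has error greater than $1/3$ for some $(h,K)$.

Finally, apply Lemma 3. The root is the last stage of the generator, and its earlier stages, in reverse order, form the auxiliary chain. The readers are the left and right chains, with each row from Lemma 6 counted as a stage. Here $w=O(\log N)$ and $\ell=O(N)$, so the embedding exists if $k\ge C\log N$ and $p\ge CN\log N$. Taking the largest such power of two $N$ proves the theorem. ∎

## Appendix C. Proof of Theorem 9

The assumption yields a pseudorandom family $F_K:\{\pm1\}^m\to\{\pm1\}$ (Goldreich et al., 1986; Håstad et al., 1999). The value $F_K(M)$ is computed from $(K,M)$ by a circuit of size $m^{O(1)}$. No polynomial-size oracle circuit distinguishes $F_K$, for a random key, from a uniformly random function with non-negligible advantage.

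Take $L=2m$, and let the generator consist of $m$ sources with bits $M$. Write the circuit with fan-in and fan-out at most two. A reader supplies the key bits by Lemma 5(a), evaluates the circuit by Lemma 5(b), and ends with Lemma 6. Define $P_{h,K}$ as in Appendix B.3.

Treat the generator and each reader as single stages, of size $m^{O(1)}$. Lemma 3 applies with $m=\lfloor p^{\gamma'}\rfloor$ for a small fixed $\gamma'>0$. As before, each observation is within $m^{O(1)}2^{-L}$ of the ideal one, in which $(X_u,X_v)\sim q_h(\cdot\mid F_K(M))$.

A polynomial-size test reads $n=p^{O(1)}$ observations. For each $h$, replacing $F_K$ by a uniformly random function changes its acceptance probability on ideal observations by $o(1)$. Otherwise, we could fix the $n$ generator configurations by averaging, hard-wire the probabilities in (3) to precision $2^{-m}$, and obtain an oracle circuit that contradicts pseudorandomness.

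The messages are distinct except with probability $n^22^{-m}=o(1)$. A random function takes independent uniform values at distinct messages, and then (4) makes the two hypotheses identical. So the acceptance probabilities for $h=0$ and $h=1$, averaged over $K$, differ by $o(1)$. Error at most $1/3$ would require a difference of at least $1/3$. ∎

## Appendix D. Proof of Theorem 10

Use the generator and readers of Appendix B.2. Attach to the root a left and a right *bus*, each a chain of $\Delta$ stages that copy the two codewords. Attach one reader to each bus stage. Join $u$ to the left outputs $y_1,\dots,y_\Delta$, join $v$ to the right outputs $y'_1,\dots,y'_\Delta$, and add $(u,v)$. This is the graph $H$.

**Part (a).** The stages form a rooted tree of maximum degree three. For each non-root stage, form a cluster from that stage and its parent. Add $u$ if the stage is in the left bus or a left reader, and add $v$ likewise on the right. The root cluster consists of the root stage, $u$ and $v$.

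These clusters form a junction tree and have size $O(\log N)$. Only the root cluster contains both $u$ and $v$, and every other vertex lies in at most four clusters.

**Part (b).** On each side, choose $\Delta/2$ readers disjoint from $A$ and call them *active*. Give them the key $K$. Give the other readers the all-ones key, so that they compute $+1$. Let $\nu_K$ be the law of the network.

Put $\sigma_j=(-1)^h$ if right reader $j$ is active, and $\sigma_j=1$ otherwise. Set

$$\phi=\frac\Delta2\operatorname{artanh}\Big(\tau\tanh\frac1\Delta\Big)\in\Big[\frac16,\frac12\Big],$$

$$P_{h,K}\ \propto\ \nu_K\cdot\exp\Big(x_u\Big(\frac1\Delta\sum_jy_j-\phi\Big)+x_v\Big(\frac1\Delta\sum_j\sigma_jy_j'-\phi\Big)+2hJx_ux_v\Big).$$

These models lie in $\mathcal I(\alpha/\Delta,\lambda)$, and the exponential factor is bounded above and below.

Call the generator, the buses and the inactive readers *public*. Then $A$ contains only public vertices and possibly $u,v$. Given the public spins, replace the active outputs by independent spins with mean $\tau F_K(M)$. There are $O(N^2)$ rows, so Lemmas 5 and 6 show that this changes the joint law of the public spins and $(X_u,X_v)$ by $O(N^{-8})$.

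After the active outputs are summed out, $(h,K)$ enters the weight only through a function of $(M,x_u,x_v)$. Thus $(M,X_u,X_v)$ is sufficient for $(h,K)$ in the modified model.

To find the law of this triple, also replace the inactive outputs by independent spins with mean $\tau$, at a further cost of $O(N^{-8})$. Summing them out gives the factor $e^{\phi x_u+\phi x_v}$, which cancels the two fields. What remains is (3) with $F=F_K(M)$. By Lemma 15, for $n\le N/10$ the two mixtures are within $1/99+O(N^{-7})$. This proves (b).

**Part (c).** Consider a run in which every decision is correct. Until $(u,v)$ is decided, this run is the same for $G^*=H$ and $G^*=H-(u,v)$. It therefore reaches $(u,v)$ in one fixed subproblem, on a fixed set $A$.

Solving that subproblem is a test based on $X_A$. Since decisions are final, this test is correct whenever the framework outputs $G^*$. Part (b) completes the proof. ∎

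## Appendix E. Proof of Theorem 11

### E.1 Part (a)

The upper bound is Proposition 7. For the lower bound, let $m=k-2$. Use variables $Z_1,\dots,Z_m$ and two paths $S_0,\dots,S_m$ and $S_0',\dots,S_m'$, where

$$S_0=X_u,\qquad S_0'=X_v,\qquad S_m=S_m'=Y.$$

Let $r=2\sum_{j=1}^m2^{-j}\in[1,2)$. For $h\in\{0,1\}$ and $b\in\mathbb R^m$, put $a_j=2^{j-h}$ and take the density proportional to $e^{-Q/2}$, where

$$\begin{aligned}Q={}&X_u^2+X_v^2+\frac h{2r}(X_u-X_v)^2+\sum_jZ_j^2\\&+\sum_ja_j\Big[(S_j-S_{j-1}-b_jZ_j)^2+(S_j'-S_{j-1}'-b_jZ_j)^2\Big].\end{aligned}$$

*Membership in the class.* The degree is at most four. Suppose that all $|b_j|\ge1$. In the $j$th bracket, every path variable has diagonal precision at most $3a_j$, and $Z_j$ has diagonal precision at most $3a_jb_j^2$. The off-diagonal entries have magnitude $a_j$ along a path and at least $a_j|b_j|$ at $Z_j$. These edges therefore have strength at least $1/3$. The edge $(u,v)$ is present only for $h=1$, with strength $1/(4r+1)\ge1/9$.

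Measure positions from $u$. Place $Z_j$ at $j$, $Y$ at $m+1$ and $v$ at $k$. For $0<j<m$, place $S_j$ at $j-m$ and $S_j'$ at $k+j$. All edges have length at most $k$, and $X_R=(X_u,Z,Y,X_v)$.

*The law of the cluster.* Subtract $\sum_{i\le j}b_iZ_i$ from $S_j$ and $S_j'$. This change of variables has Jacobian one and separates $Z$ from the other variables in $Q$. Thus

$$Y=W+\langle b,Z\rangle,\qquad Z\sim N(0,I_m),$$

where $(X_u,X_v,W)$ is independent of $Z$ and has a law that does not involve $b$. Integrating out the path from $u$ to $v$ leaves the quadratic form

$$X_u^2+X_v^2+\Big(\frac{2^{-h}}r+\frac h{2r}\Big)(X_u-X_v)^2.$$

The coefficient in parentheses is $1/r$ for both values of $h$, so $(X_u,X_v)$ has the same law under both hypotheses.

*Indistinguishability.* Draw $b\sim N(0,T^2I_m)$ and then $n\le m$ observations. In matrix notation, the data are $(\mathbf x_u,\mathbf x_v,\mathbf Z,\mathbf w+\mathbf Zb)$. The $n\times m$ matrix $\mathbf Z$ has full row rank almost surely.

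Given $(\mathbf x_u,\mathbf x_v,\mathbf w,\mathbf Z)$, the laws of $\mathbf w+\mathbf Zb$ and $\mathbf Zb$ are within $\|\mathbf w\|/(2T\sigma_{\min}(\mathbf Z))$ in total variation. By dominated convergence, as $T\to\infty$ the data are within $o(1)$ of $(\mathbf x_u,\mathbf x_v,\mathbf Z,\mathbf Zb)$, whose law does not depend on $h$. Conditioning on $\min_j|b_j|\ge1$ changes the mixtures by $o(1)$. The worst-case errors under the two hypotheses therefore sum to at least one. ∎

### E.2 Part (b)

Let $m=2^\ell$, and let $\Lambda$ be the operator of (E2) on $m$ vertices. Recall that $\zeta\le1/2$. For $\sigma\in\{\pm1\}^m$ and $Z\sim N(0,I_m)$, define

$$V^0=\sigma Z+\xi^0,\qquad V^t=\sqrt2\,\Lambda V^{t-1}+\xi^t\quad(1\le t\le\ell).$$

Here $\sigma Z$ is the coordinatewise product, and all noise variables are independent standard Gaussians. Define $\tilde V^t$ in the same way, from the same $Z$ with fresh noise. For a small absolute constant $\epsilon$, put

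$$X_u=\epsilon V_1^\ell+\xi,\qquad X_v=(-1)^h\epsilon\tilde V^\ell_1+\tilde\xi.$$

Since $\|(\sqrt2\Lambda)^te_i\|^2\le2^t/m+2^{-t}$, every $V_i^t$ has variance at most $6$. The vector $a=(\sqrt2\Lambda)^\ell e_1$ satisfies $1\le\|a\|^2\le2$ and $\|a\|_\infty\le2/\sqrt m$. Moreover, $V_1^\ell$ equals $\langle a\sigma,Z\rangle$ plus independent noise.

The covariance of $X_u$ and $X_v$ is $(-1)^h\epsilon^2\|a\|^2$. Their joint log-density thus has cross term $(-1)^hJx_ux_v$ with $J=\Theta(\epsilon^2)$, and its other terms do not depend on $h$. Multiply the full density by $e^{2hJx_ux_v}$ and normalize. Now $(X_u,X_v)$ has the same law $\pi$ under both hypotheses, and $(u,v)$ is an edge exactly when $h=1$.

*Membership in the class.* The reweighting preserves the conditional law given $(X_u,X_v)$, so it changes all variances by a factor $1+O(\epsilon^2)$. The diagonal precision entries lie in $[1,4]$. The off-diagonal entries are $\pm1$, $\pm\epsilon$, $-2hJ$, or entries of $2\Lambda^2$ and $-\sqrt2\Lambda$. Hence the models lie in $\mathcal G(d,\kappa,B)$ for absolute constants, and their graphs do not depend on $\sigma$.

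Lemma 3 applies with root $Z$ and stages $V^t,\tilde V^t$, provided $k\ge10m$ and $p\ge12m(\ell+1)$. We may take $m\ge c\min\{k,p/\log p\}$.

*Indistinguishability.* Let $W_\sigma=\langle a\sigma,Z\rangle/\|a\|$. The component of $Z$ orthogonal to $a\sigma$ is standard Gaussian and independent of $(W_\sigma,X_u,X_v)$. This triple has covariance $I+O(\epsilon)$, independent of $\sigma$.

Relative to $Q_0=N(0,I_m)\otimes\pi$, the law of $(Z,X_u,X_v)$ therefore has a density $f_h(W_\sigma,X_u,X_v)$. Under $Q_0$, this density has conditional mean one given $(X_u,X_v)$. For small $\epsilon$, its second moment is at most two.

For independent uniform $\sigma,\sigma'$, let $\varrho=\sum_ia_i^2\sigma_i\sigma_i'/\|a\|^2$ be the correlation of $W_\sigma$ and $W_{\sigma'}$ under $Q_0$. The maximal correlation of a Gaussian pair is $|\varrho|$ (Gebelein, 1941). Applying this conditionally on $(X_u,X_v)$ gives

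$$\mathbb E_{Q_0}\big[f_h(W_\sigma,X_u,X_v)\,f_h(W_{\sigma'},X_u,X_v)\big]\le1+|\varrho|.$$

The $\chi^2$ divergence from $Q_0^{\otimes n}$ of the mixture over $\sigma$ is thus at most $\mathbb Ee^{n|\varrho|}-1$. The variable $\varrho$ is sub-Gaussian with variance proxy at most $4/m$, so the divergence is at most $0.01$ when $n\le c\sqrt m$. The two mixtures are then within $0.1$ in total variation, and no test has error at most $1/3$. ∎
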